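# Sharp Separation Thresholds for Clustering with Coordinate Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCAMP algorithm of Greene, Finak and Gottardo models a cluster as a distribution on $\mathbb R^p$ with unimodal marginals and an arbitrary copula. Its authors asked what separation allows the components of such a mixture to be recovered. We assume that each pair of components is separated along some coordinate by $\Delta$ times their own widths. For mixtures of at most $k$ components, the identifiability threshold is exactly $\Delta=2k-3$. At any fixed factor above it, a search-and-selection algorithm recovers the number of components and almost all labels in polynomial time, from a sample whose size is logarithmic in $p$.

For log-concave components the threshold falls to order $\log k$, and weak separation has a computational cost. When $\Delta=k^\gamma$ and $1/\gamma$ is not an integer, a forest of partition trees recovers every component from $p^{\lceil 1/\gamma\rceil}k^{O(1)}$ one-dimensional histograms. No statistical query algorithm has a smaller exponent of $p$.

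## 1 Introduction

This paper determines how far apart the components of a non-parametric mixture must be for coordinate projections to reveal them. The question comes from Greene et al. [2018]. Their algorithm, SCAMP, grows a forest by splitting coordinates at antimodes. Its leaves are *$\alpha$-$m$-clusters*: sets of at least $m$ rows that pass the dip test of Hartigan and Hartigan [1985] at level $\alpha$ in every coordinate. SCAMP selects leaves from different trees and repeats on the remaining rows. The authors close by asking for separation conditions under which this recovers the number of components and the labels.

We work in their model. The rows $X_1,\dots,X_n\in\mathbb R^p$, with hidden labels $Z_i$, are independent draws from
$$P=\sum_{a=1}^g\pi_aP_a ,\qquad \pi_a>0. \tag{1}$$
Each marginal $P_{aj}$ has a continuous distribution function (df) $F_{aj}$. It is *unimodal*, meaning convex to the left of a mode $\theta_{aj}$ and concave to the right. The copulas are arbitrary. The number $g$ is unknown, and $k\ge2$ is an upper bound for it.

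For $I=[c-h,c+h]$ and $\lambda\ge1$, write $\lambda I=[c-\lambda h,c+\lambda h]$. Note that $I\subset I'$ implies $\lambda I\subset\lambda I'$.

**Definition 1.** Let $\Delta\ge1$. The mixture (1) is **$(\Delta,\epsilon)$-separated** if each pair $a\ne b$ has a coordinate $j=j(a,b)=j(b,a)$ and compact intervals $I_{ab},I_{ba}$ with
$$P_{aj}(I_{ab})\ge1-\epsilon,\qquad P_{bj}(I_{ba})\ge1-\epsilon,\qquad \Delta I_{ab}\cap\Delta I_{ba}=\varnothing .$$

The coordinates and intervals are unknown. Other components may fill the gap between $a$ and $b$, and $a$ and $b$ may be arbitrarily wide in other coordinates. Moments are not required. When they exist, Chebyshev's inequality shows that it suffices for the two means to differ by more than $\Delta/\sqrt\epsilon$ times the sum of the two standard deviations in coordinate $j$.

Much of the theory of non-parametric mixtures assumes independent coordinates within components [Hall and Zhou, 2003; Dasgupta et al., 2005; Allman et al., 2009]. Aragam et al. [2020] give sufficient conditions for identifiability without independence. Polynomial-time methods for dependent coordinates typically compare the distance between means with the *largest* directional standard deviation [Kannan et al., 2005; Diakonikolas et al., 2023]. That ratio can be arbitrarily small under Definition 1. Liu and Li [2022] reach nearly logarithmic separation for translates of a single Poincaré distribution. Scale-free guarantees in arbitrary directions exist for Gaussian and for certain anti-concentrated components [Brubaker and Vempala, 2008; Bakshi et al., 2024], with sample bounds polynomial or worse in $p$. The condition closest to ours is the coordinatewise ratio of Fleissner et al. [2024], who build a decision tree for a mixture whose components are given.

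Three of our techniques have earlier sources. Locating a cluster from a few random rows is due to Procopiuc et al. [2002], who work with a prescribed width. Splitting into overlapping sets under a power potential is the multifilter of Diakonikolas et al. [2018], which works with a known scale. We develop versions of both that need no scale. Our lower bound uses the correlation method of Feldman et al. [2017], with an instance that generalizes the parity examples for mixtures of subcubes [Chen and Moitra, 2019].

### 1.1 Outline of Paper

Section 2 states the theorems and Section 3 describes the algorithms. Section 4 gives examples showing that the thresholds are sharp, and that SCAMP's rule of cutting at every antimode has to be changed. The remaining proofs are in the appendix.

### 1.2 Summary of Contributions

- **Exact.** Model (1) is identifiable in every dimension under $(\Delta,0)$-separation if and only if $\Delta\ge2k-3$.
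- **Tractable.** Any fixed factor above this threshold allows recovery in polynomial time, for all copulas, with sample size logarithmic in $p$.
- **Sensitive to shape.** For log-concave components the threshold has order $\log k$.
- **Optimal in dimension.** For log-concave components at $\Delta=k^\gamma$, the exponent of $p$ in the query complexity is the step function $\lceil1/\gamma\rceil$, away from its jumps.

## 2 How Far Apart Is Far Enough?

Suppose two components are far apart along a coordinate, yet the mixture is unimodal there. Then the other components must fill the gap. This takes about $\Delta/2$ times the mass of one of the two, and only $k-2$ components are available. The following lemma makes the accounting precise.

**Lemma 1.** *Let $Q$ be a finite measure on $\mathbb R$ that is unimodal with mode $\theta$, and let $I$ be a compact interval with $\theta\notin\Delta I$. Then $Q(\Delta I)\ge\frac{\Delta+1}2Q(I)$.*

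**Theorem 1.** *If $\Delta\ge2k-3$, a distribution on $\mathbb R^p$ has at most one $(\Delta,0)$-separated representation (1) with $g\le k$, up to relabeling. If $1\le\Delta<2k-3$ and $p\ge\binom k2$, some distribution has one such representation with $g=1$ and another with $g=k$ and equal weights.*

The next theorem attains this threshold from data, and allows $\epsilon>0$.

**Theorem 2.** *Fix $\delta\in(0,1]$. Suppose (1) has $g\le k$ components with weights at least $w$, and is $(\Delta,\epsilon)$-separated with $\Delta+1\ge(1+\delta)(2k-2)$. For $\beta\in(0,1)$ put*
$$\tau=\sqrt{\frac{\log(8kp/\beta)}{2n}},\qquad E=\frac{1040\,k^3(\epsilon+\tau)}{\delta^2},$$
*and suppose $E\le\delta w/100$. Given $k,w,\epsilon,\delta,\beta$, Algorithm 1 runs in time polynomial in $n,p,k$ and $\log(1/\beta)$. With probability at least $1-\beta$, it returns exactly $g$ clusters and assigns all but $En$ rows to their generating component.*

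For $\epsilon=0$ and fixed $k,w$, recovery is therefore consistent whenever $\log p=o(n)$, uniformly over the model.

Going below the threshold requires an assumption on the joint laws. Let $\mathcal L(k,\Delta)$ be the class of $(\Delta,1/2)$-separated mixtures on $\mathbb R^p$ whose components are log-concave and whose weights are at least $1/k$. Log-concave marginals are unimodal, so this is a submodel of (1).

Our algorithms use log-concavity only through the following inequality [Lovász and Simonovits, 1993; Guédon, 1999]. Let $Q$ be a log-concave probability measure, $R$ a centrally symmetric compact convex set, and $\lambda R$ its dilation by $\lambda\ge1$ about its center. Then
$$1-Q(\lambda R)\le(1-Q(R))^{(\lambda+1)/2}. \tag{2}$$

Call axis-parallel boxes $R_1,\dots,R_g$ **$\eta$-accurate** if, after relabeling,
$$\sum_a\Pr\big(1\{X\in R_a\}\ne1\{Z=a\}\big)\le\eta .$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/10$, $\Delta\ge C\log(k/\eta)$ and $P\in\mathcal L(k,\Delta)$. From $n=\mathrm{poly}(k/\eta)\log(2p/\beta)$ rows one can find $g$ and $\eta$-accurate boxes with probability $1-\beta$, in time $(kp/\beta)^{O(\log k)}\mathrm{poly}(n)$. If instead $1\le\Delta<\frac14\log k$ and $p\ge k$, then $g$ is not identifiable in $\mathcal L(k,\Delta)$.*

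To measure the cost of recovery more finely, we count the histograms that an algorithm inspects.

**Definition 2.** A **query** of tolerance $\tau\in(0,1]$ consists of a measurable set $S\subset\mathbb R^p$ and a measurable function $\phi:\mathbb R^p\to\mathbb R$. Its answer is any finite measure whose df is uniformly within $\tau$ of $y\mapsto P(S\cap\{\phi\le y\})$. A **coordinate query** has $\phi(x)=x_j$.

A statistical query in the sense of Kearns [1998] can be answered by integrating the answer to one such query.

**Theorem 4.** *Fix $\gamma>0$ with $1/\gamma$ not an integer, and put $r=\lceil1/\gamma\rceil$. Fix $A\ge1$. The following hold on $\mathcal L(k,k^\gamma)$ for all $k\ge k_0(\gamma,A)$, with implied constants depending only on $\gamma$ and $A$.*

*(a) For every $p$, Algorithm 2 finds $g$ and $k^{-A}$-accurate boxes. It uses $p^rk^{O(1)}$ operations and coordinate queries, of tolerance $k^{-O(1)}$. With probability $1-\beta$, all its queries can be answered from one sample of $k^{O(1)}\log(2p/\beta)$ rows.*

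*(b) Let $p\ge k^{2\gamma}$. Any randomized adaptive algorithm that uses queries of tolerance $\tau$, and decides whether $g=1$ with success probability $2/3$, needs at least $\tau^3(p/k^{2\gamma})^r$ queries.*

Thus the cost is linear in $p$ for $\gamma>1$, quadratic for $1/2<\gamma<1$, cubic for $1/3<\gamma<1/2$, and so on.

## 3 Search and Selection

Both algorithms follow SCAMP's plan of collecting many candidates and then selecting among them.

### 3.1 Unimodal Marginals

Assume the hypotheses of Theorem 2. Put $\Lambda=(1+\delta)(k-1)$. Decreasing $\Delta$ preserves separation, so we take $\Delta=2\Lambda-1$. The *core* of component $a$ is
$$B_a=\bigcap_{b\ne a}\{x:x_{j(a,b)}\in I_{ab}\}.$$
The cores are disjoint, and $P_a(B_a)\ge1-k\epsilon$. Call row $i$ *regular* if $X_i\in B_{Z_i}$.

A candidate is a vector of row weights $\omega\in[0,1]^n$. Write
$$\|\omega\|=\frac1n\sum_i|\omega_i|,\qquad M_j^\omega(I)=\frac1n\sum_i\omega_i1\{X_{ij}\in I\}.$$
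The weight that $\omega$ puts on a set of rows is likewise divided by $n$. Let $\omega^a$ be the indicator of the rows with label $a$.

The dip of a probability measure is the uniform distance from its df to the unimodal dfs. Let $d(\omega)$ be $\|\omega\|$ times the largest dip among the measures $M_j^\omega/\|\omega\|$. Finally, put
$$\epsilon'=k\epsilon+\tau,\qquad \rho=8k(\epsilon+\tau)/\delta .$$

Let $\mathcal G$ be the event that:

1. the df of $M_j^{\omega^a}$ is uniformly within $\tau$ of $\|\omega^a\|F_{aj}$ for all $a,j$;
2. $\|\omega^a\|\ge w-\tau$ for all $a$;
3. at most $\epsilon'n$ rows are irregular.

Apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [Massart, 1990] conditionally on the labels for the first item, and Hoeffding's inequality for the others. This gives $\Pr(\mathcal G^c)\le4kp\,e^{-2n\tau^2}=\beta/2$.

#### 3.1.1 Search for candidate clusters

Once the modes are roughly located, Lemma 1 becomes a linear constraint on $\omega$. We locate them with a small collection $T$ of *seed* rows. Let $H_j$ be the convex hull of $\{X_{ij}:i\in T\}$. The candidate generated by $T$ is any maximizer of $\|\omega\|$ over $[0,1]^n$ subject to
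$$M_j^\omega(I)\le\Lambda^{-1}M_j^\omega(\Delta I)+4\tau . \tag{3}$$
We impose (3) for every $j$ and every compact $I$ with endpoints in column $j$ such that $\Delta I\cap\Delta H_j=\varnothing$. This is a linear program with at most $pn^2$ such constraints.

Call $T$ *good for $a$* if it consists of regular rows of component $a$ and $\theta_{aj}\in\Delta H_j$ for all $j$.

**Lemma 2.** *On $\mathcal G$, if $T$ is good for $a$, its candidate satisfies $\|\omega\|\ge\|\omega^a\|$, $\|\omega-\omega^a\|\le2\rho$ and $d(\omega)\le3\rho$.*

#### 3.1.2 Select candidate clusters

We cannot tell which seeds are good. However, a small dip certifies a candidate regardless of how it was found.

**Lemma 3.** *On $\mathcal G$, every $\omega\in[0,1]^n$ puts weight at most $\frac{2k}\delta(\epsilon'+4d(\omega))$ outside the rows of some single component.*

This lemma also applies to SCAMP's own candidates. The dip of a uniform sample is at most its Kolmogorov distance from the uniform df. By DKW, the indicator of any $\alpha$-$m$-cluster of the data therefore has $d(\omega)\le\sqrt{\log(2/\alpha)/(2n)}$. So above the threshold, no $\alpha$-$m$-cluster merges substantial parts of two components.

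#### 3.1.3 Cluster residual observations

Seeds are drawn from the rows not yet clustered. The largest remaining component holds about $1/k$ of those rows or more, so small weights do not slow the search. Put
$$\psi=\frac1{(1+\delta/2)(k-1)},$$
and let $s\ge2$ be the least integer with $ps\psi^{s-1}\le1/2$.

> **Algorithm 1.** Let $U$ be the set of all rows. While $|U|\ge wn/2$, for at most $k$ rounds:
>
> 1. Draw $\lceil2(2k)^s\log(2k/\beta)\rceil$ seed collections, each made of $s$ independent uniform draws from $U$. Compute their candidates using all $n$ rows.
> 2. Accept the candidates that have $d(\omega)\le3\rho$ and put weight at least $w/2$ on $U$. Stop if there are none.
> 3. Take the accepted $\omega$ with the largest $\|\omega\|$, and let $C=\{i:\omega_i>1/2\}$. Output $C\cap U$ and remove it from $U$.

### 3.2 Log-Concave Components

By rounding the df of an answer, at the cost of doubling the tolerance, we may assume that each answer has $O(1/\tau)$ atoms and no other mass.

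A *profile* is a list $(\mu_1,\dots,\mu_p)$ of probability measures on $\mathbb R$. It *represents* $a$ if the df of each $\mu_j$ is uniformly within $1/20$ of $F_{aj}$. The search produces a list of profiles, and the selection turns them into boxes.

#### 3.2.1 Grow the forest

Assume the setting of Theorem 4. We may suppose $\gamma\le2$. Choose an integer $t\ge2$ and a number $\gamma'$ with $1/r<\gamma'<\gamma(1-1/t)$. Put
$$\xi=k^{-4},\qquad \nu=k^{-\gamma'},\qquad K=(\log k)^3,$$
and use tolerance $k^{-7}$.

A node is a set $S\subset\mathbb R^p$, at which we make the $p$ coordinate queries. We discard $S$ if its estimated mass is below $1/(2k)$. Otherwise $S$ is *live*, and its profile $(\mu_j)$ consists of the normalized answers.

For a compact interval $I$ with $u=\mu_j(I)>0$, put $I^*=(K/u)I$ and $v=\mu_j(I^*)$. Call $(j,I)$ a **split** if
$$u\ge\xi,\qquad v\le1-\xi,\qquad v^t+(1-u)^t\le1 . \tag{4}$$
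Shrinking $I$ to the hull of the atoms it contains preserves (4), so splits can be found by enumeration.

If a live node has a split, choose one and give the node the children
$$S\cap\{x_j\in I^*\}\qquad\text{and}\qquad S\cap\{x_j\notin I\}.$$
The children overlap. By (2), a component either has little mass in $I$ or lies almost entirely in $I^*$. One child therefore preserves it, whatever its scale. A live node without a split is a *leaf*.

The forest has $r$ generations. The first is the tree rooted at $\mathbb R^p$. Each leaf $S$ of a generation before the last roots new trees at the sets $S\cap\{x_j\in W\}$. Here $j$ ranges over all coordinates, and $W$ over the maximal intervals with $\mu_j(W)\le\nu/2$. These restrictions are tried even in coordinates that look unimodal.

**Lemma 4.** *Each tree has depth $O(k^4\log k)$, and the forest has $p^{r-1}k^{O(1)}$ nodes.*

At a leaf, every marginal obeys a weak form of (2).

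**Lemma 5.** *Let $N=2\lceil\log_2\log_2(1/\xi)\rceil$. At a leaf, every compact interval $I$ with $u=\mu_j(I)\ge\xi$ satisfies $\mu_j(K^Nu^{-t/(t-1)}I)>1-\xi$.*

**Lemma 6.** *Every component is represented by the profile of some leaf.*

#### 3.2.2 Select boxes

By (2), a box with an almost empty border cannot cut through a component. It must be close to a union of components, and the lightest such unions are the components themselves.

Let $0<\eta\le1/10$, $\zeta=\eta/(10k^2)$ and $\ell=10\log(1/\zeta)$. All probabilities below are estimated to within $\zeta/2$ by coordinate queries. Given a profile, let $J_j$ be the dilation by $\ell$ of the closed interquartile interval of $\mu_j$. For a set $T$ of coordinates, define
$$R_T=\{x:x_j\in J_j\text{ for all }j\in T\},\qquad R_T^+=\{x:x_j\in3J_j\text{ for all }j\in T\}.$$

1. For each profile, start with $T=\varnothing$. While some $j$ has estimated $P(R_T^+\cap\{x_j\notin3J_j\})>\zeta$, add that $j$ to $T$.
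2. Accept the resulting box if the estimate of $P(R_T)$ is at least $1/(2k)$ and that of $P(R_T^+\setminus R_T)$ is at most $4k\zeta$.
3. Say that two boxes *conflict* if their intersection has estimated mass at least $1/(2k)$. Repeatedly keep the accepted box of least estimated mass that conflicts with no kept box, until none is left.

**Lemma 7.** *Let $P\in\mathcal L(k,\Delta)$ with $\Delta\ge21\ell$. If the list of profiles represents every component, the selection keeps exactly $g$ boxes, and they are $\eta$-accurate. It uses $p\cdot\mathrm{poly}(k/\eta)$ queries per profile.*

> **Algorithm 2.** Grow the forest. Apply the selection, with $\eta=k^{-A}$, to the profiles of its leaves.

## 4 Examples

### 4.1 Filled Gaps

This example proves the second half of Theorem 1. Use one coordinate for each pair $a<b$. In that coordinate, let $P_a$ be uniform on $[0,h]$, let $P_b$ be uniform on $[k-2,k-1]$, and let the other $k-2$ components be uniform on $[0,k-2]$. Take the coordinates independent within components, and any further coordinates uniform on $[0,1]$.

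With equal weights, the mixture has marginal density
$$k^{-1}\big(h^{-1}1_{[0,h]}+1_{[0,k-1]}\big)$$
in this coordinate. The density is unimodal, so the mixture is itself a valid single component.

The interval $\Delta[k-2,k-1]$ has left endpoint $(2k-3-\Delta)/2>0$. It is disjoint from $\Delta[0,h]$ for small $h$. Hence the $k$ components are $(\Delta,0)$-separated.

### 4.2 Exponential Data

This example proves the second half of Theorem 3. Let $P$ have independent standard exponential coordinates. Let $P_a$ be $P$ conditioned on the convex event that $x_a$ is the largest of $x_1,\dots,x_k$. Both $P$ and the $P_a$ are log-concave, and $P=k^{-1}\sum_aP_a$.

Under $P_a$, the coordinate $x_a$ is distributed as the maximum of $k$ exponentials. It lies in $[\log k-2,\log k+2]$ with probability at least $1-e^{-2}-e^{-e^2}>1/2$. For $b\ne a$, symmetry gives $P_b(x_a\notin[-2,2])\le e^{-2}/(1-1/k)<1/2$. The dilations of these two intervals by $\Delta$ are disjoint when $4\Delta<\log k$.

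### 4.3 Invisible Clusters

The instance behind Theorem 4(b) is built from a Reed–Solomon code.

**Lemma 8.** *Let $r\ge2$, let $q\ge5$ be prime, and suppose $L=r+\lceil(r-1)\log_2q\rceil\le q$. There is a $(q/4,0)$-separated, equally weighted mixture of uniform distributions on $q^{r-1}$ cubes of side $1/q$ in $[0,1]^L$, under which any $r-1$ coordinates are independent and uniform.*

Taking $r=2$ and $k/2<q\le k$ shows that, for large $k$, model (1) is already non-identifiable at $\Delta=k/8$ in dimension $O(\log k)$.

### 4.4 Shallow Antimodes

Take four equally weighted Gaussians in the plane, with identity covariance and means
$$(0,0),\quad(3,x_0),\quad(x_0,3),\quad(x_0+3,x_0+3).$$
For any $\Delta$ and $\epsilon>0$, they are $(\Delta,\epsilon)$-separated once $x_0$ is large. Both marginals have antimodes near $3/2$ and $x_0+3/2$. Cutting either coordinate at all its antimodes detaches a fraction tending to $\Phi(-3/2)>0.06$ from every component.

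At the population level, no leaf of SCAMP's initial forest therefore contains more than 94% of any component. No amount of separation in the sense of Definition 1 prevents this fragmentation.

## 5 Concluding Discussion

The SCAMP model can be clustered without the curse of dimensionality once $\Delta$ exceeds $2k-3$ by a fixed factor, and it is not identifiable below $2k-3$. Above the threshold, the dip is a valid certificate for candidate clusters. Below it, log-concavity restores identifiability, and a forest that also conditions on apparently unimodal coordinates attains the optimal exponent of $p$.

The recovery guarantees concern the algorithms of Section 3, not SCAMP as published. The powers of $k$ have not been optimized. Theorem 4(b) applies to query algorithms, and does not exclude algebraic methods that work on individual rows. The exponent when $1/\gamma$ is an integer remains open, as does the exact threshold in a fixed dimension.

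## A Appendix

### A.1 Proofs

**Proof of Lemma 1.** By symmetry, suppose $\theta$ lies to the right of $\Delta I$. The df is then convex on a neighborhood of $\Delta I$. The interval from the left end of $I$ to the right end of $\Delta I$ is $(\Delta+1)/2$ times as long as $I$. By convexity it has at least $(\Delta+1)/2$ times the mass. ∎

**Proof of Theorem 1.** Let $\Delta\ge2k-3$. Take a $(\Delta,0)$-separated representation, with cores $B_a$ as in Section 3.1. We claim that a probability measure $Q$ with unimodal marginals, carried by $\bigcup_aB_a$, is carried by one core.

Order the masses $y_a=Q(B_a)$ as $y_1\ge y_2\ge\cdots$, and suppose $y_2>0$. Let $j=j(1,2)$. By compactness, $\Delta'I_{12}$ and $\Delta'I_{21}$ are disjoint for some $\Delta'>\Delta$. One of them, say $\Delta'I_{ba}$ with $\{a,b\}=\{1,2\}$, misses the mode of the marginal $Q_j$. By Lemma 1,
$$\frac{\Delta'+1}2\,y_b\le Q_j(\Delta'I_{ba})\le1-y_a\le(k-1)y_b .$$
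The last step holds because $y_b$ is the largest mass other than $y_a$. Thus $\Delta'\le2k-3$, a contradiction. This proves the claim.

Now let $P=\sum_c\pi'_cP'_c$ be a second representation. By the claim, each $P'_c$ is carried by one $B_a$. So $P_a=P(\cdot\mid B_a)$ is a mixture of some of the $P'_c$. With the roles exchanged, the claim shows that $P_a$ is carried by one core of the second representation. Hence that mixture has one term, and the representations agree. Section 4.1 proves the converse. ∎

**Proof of Lemma 2.** Each interval $I$ in (3) has $\theta_{aj}\notin\Delta I$. On $\mathcal G$, the measures $M_j^{\omega^a}$ and $\|\omega^a\|P_{aj}$ differ by at most $2\tau$ on intervals. By Lemma 1, $\omega^a$ is feasible, so $\|\omega\|\ge\|\omega^a\|$.

Let $y_b$ be the weight of $\omega$ on the regular rows of $b$, and put $z=\|\omega\|-y_a$. Take $b\ne a$ with $y_b>0$, and let $j=j(a,b)$. Let $I$ be the hull of the $j$th coordinates of the regular rows of $b$. Then $\Delta I\subset\Delta I_{ba}$ and $\Delta H_j\subset\Delta I_{ab}$. So (3) applies to $I$, and $\Delta I$ contains the $j$th coordinate of no regular row of $a$. Hence $y_b\le z/\Lambda+4\tau$. Summing over $b$,
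$$z\le\epsilon'+\frac z{1+\delta}+4(k-1)\tau ,$$
and so $z\le\rho$.

Since $\|\omega\|\ge\|\omega^a\|$, the weight missing from the rows of $a$ is at most the weight placed elsewhere. Therefore $\|\omega-\omega^a\|\le2\rho$.

Finally, the df of $M_j^\omega$ minus $\|\omega\|F_{aj}$, evaluated at $y$, equals
$$\frac1n\sum_i\omega_i\big(1\{X_{ij}\le y\}-F_{aj}(y)\big).$$
Its absolute value is at most $\tau+\|\omega-\omega^a\|\le3\rho$. ∎

**Proof of Lemma 3.** Assume $g\ge2$. Order the weights of $\omega$ on the regular rows of the components as $y_1\ge y_2\ge\cdots$, and let $j=j(1,2)$. For any $d'>d(\omega)$, there is a unimodal measure that differs from $M_j^\omega$ by at most $2d'$ on intervals. Choose $\{a,b\}=\{1,2\}$ so that $\Delta I_{ba}$ misses its mode. By Lemma 1,
$$y_b\le M_j^\omega(I_{ba})\le\frac{M_j^\omega(\Delta I_{ba})}\Lambda+4d'\le\frac{(k-1)y_b+\epsilon'}\Lambda+4d' .$$
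Thus $y_2\le y_b\le\frac2\delta(\epsilon'+4d')$. The weight outside component 1 is at most $\epsilon'+(k-1)y_2$. Let $d'$ decrease to $d(\omega)$. ∎

**Proof of Theorem 2.** Work on $\mathcal G$. Put $\rho'=26k\rho/\delta$, so that $E=5k\rho'$. By Lemma 3, each accepted candidate has weight at most $\rho'$ outside some component.

We show by induction that the sets $C$ chosen so far correspond to distinct components, and that each differs from its component in at most $4\rho'n$ rows. If all components have been found, then $|U|\le En<wn/2$. The algorithm stops, and the conclusion holds.

Otherwise, let $a$ be the component with the most rows among those not yet found. Put $m=\|\omega^a\|\ge w-\tau$, and let $V$ be the set of its regular rows in $U$. Then
$$|V|/n\ge m-E\ge w/2,\qquad |U|/n\le km+E,\qquad E/m\le\delta/50 .$$
So the algorithm continues, and a seed collection lies in $V$ with probability at least $(2k)^{-s}$. Condition on this event.

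If $\theta_{aj}\notin\Delta H_j$, Lemma 1 gives $P_{aj}(H_j)\le1/\Lambda$. Since $\tau\Lambda\le E$, the fraction of $V$ with $j$th coordinate in $H_j$ is then at most
$$\frac{m/\Lambda+2\tau}{m-E}\le\frac1\Lambda\cdot\frac{1+2E/m}{1-E/m}\le\frac{1+\delta/10}\Lambda\le\psi .$$
The hull of $s$ independent draws from any distribution on $\mathbb R$ has mass at most $\psi$ with probability at most $s\psi^{s-1}$. Indeed, under the quantile transform that mass is at least the range of $s$ uniform variables. A union bound over $j$ shows that the collection is good with conditional probability at least $1/2$. The round therefore draws a good collection with probability at least $1-\beta/(2k)$.

By Lemma 2, the candidate of a good collection has $d(\omega)\le3\rho$ and weight at least $m-E-2\rho\ge w/2$ on $U$. It is accepted, so the selected $\omega$ has $\|\omega\|\ge m$.

Let $c$ be a component outside which the selected $\omega$ has weight at most $\rho'$. If $c$ had been found earlier, the weight of $\omega$ on $U$ would be at most $5\rho'<w/2$. So $c$ is new, and $\|\omega^c\|\le m\le\|\omega\|$. It follows that $\|\omega-\omega^c\|\le2\rho'$. Rounding at $1/2$ at most doubles this distance, which completes the induction. The total failure probability is at most $\beta$.

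For fixed $\delta$, we have $\log(2k)=O(\log(1/\psi))$ and $s=O(1+\log p/\log(1/\psi))$. Hence $(2k)^s=(kp)^{O(1)}$. Each seed collection costs one linear program and $p$ dips of finitely supported distributions, and these take polynomial time. ∎

In the next three proofs, asymptotic notation refers to $k\to\infty$ and is uniform in $p$ and $P$.

**Proof of Lemma 4.** A live node has $P(S)\ge1/(3k)$. So, for every interval $I$, the value $\mu_j(I)$ is within $\tau'=O(k^{-6})$ of $P(x_j\in I\mid S)$. By (4), both children of a split have mass at most $(1-\xi/2)P(S)$. The depth is therefore at most $D=O(k^4\log k)$.

The children $S',S''$ also satisfy
$$P(S')^t+P(S'')^t\le(1+2t\tau')P(S)^t .$$
Since $\tau'D\to0$, the sum of $P(S)^t$ over any level of a tree is at most 2. Each level thus has at most $2(3k)^t$ live nodes, and each tree has $k^{O(1)}$ nodes. Each leaf roots at most $pk^{O(1)}$ trees, and this happens in $r-1$ generations. ∎

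**Proof of Lemma 5.** Put $I_0=I$, $u_i=\mu_j(I_i)$ and $I_{i+1}=(K/u_i)I_i$. The $u_i$ are non-decreasing, and no $(j,I_i)$ is a split. So whenever $u_{i+1}\le1-\xi$, we have $u_{i+1}^t+(1-u_i)^t>1$. This implies both
$$u_{i+1}>u_i^{1/t}\qquad\text{and}\qquad1-u_{i+1}<(1-u_i)^t .$$
Suppose $u_N\le1-\xi$. The first inequality gives $u_{N/2}\ge1/2$. The second then gives $1-u_N<\xi$, a contradiction.

Hence the first index $i_0$ with $u_{i_0}>1-\xi$ is at most $N$. For $i<i_0$ we have $u_i\ge u^{t^{-i}}$. So $I_{i_0}$ is the dilation of $I$ by
$$\prod_{i<i_0}\frac K{u_i}\le K^Nu^{-t/(t-1)} . \qquad ∎$$

**Proof of Lemma 6.** Fix $a$, and put $\kappa=(\log k)^{-3/2}$ and $h=(\log k)^2$. We trace a path through the forest, starting at $\mathbb R^p$.

*At a split $(j,I)$.* If $P_{aj}(I)\le\kappa u$, move to the child that excludes $I$. This loses at most $\kappa u$ of $P_a$, and multiplies $P(S)$ by at most $1-u/2$. Otherwise move to the other child. By (2), this loses at most $(1-\kappa u)^{K/(2u)}\le e^{-\kappa K/2}$ of $P_a$.

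*At a leaf $S$.* Stop if $\pi_bP_b(S)\le k^{-3}$ for every $b\ne a$. Otherwise take a $b$ for which this fails, and let $j=j(a,b)$. By (2) and separation, $P_{bj}(\Delta I_{ab})\le2^{-\Delta/2}$. Consequently
$$\mu_j(\Delta I_{ab})\le1-k^{-3}+2^{-\Delta/2}+\tau'\le1-\xi .$$
On the other hand,
$$hK^N(2/\nu)^{t/(t-1)}=k^{\gamma't/(t-1)+o(1)}\le\Delta .$$
Since $\nu/2\ge\xi$, Lemma 5 forces $\mu_j(hI_{ab})\le\nu/2$. Thus $hI_{ab}$ lies in one of the maximal intervals $W$. Move to $S\cap\{x_j\in W\}$. By (2) this loses at most $2^{-h/2}$ of $P_a$, and it multiplies $P(S)$ by at most $\nu$. At a leaf of generation $r$, we make this move formally and end the path.

*The total loss.* Consider any initial segment of the path whose nodes, except possibly the last, are live. Live nodes have mass at least $1/(3k)$. So the values of $u$ at the exclusion steps sum to at most $2\log(3k)+1$. The total loss of $P_a$ is at most
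$$\kappa\big(2\log(3k)+1\big)+rDe^{-\kappa K/2}+r2^{-h/2}=o(1).$$
The last set therefore has mass at least $(1-o(1))/k$. By induction, no node on the path is discarded.

*The stopping point.* After $r$ moves from leaves, the mass would be at most $\nu^r=o(1/k)$, which is impossible. So the path stops at a leaf $S$. There $P_a(S)=1-o(1)$, and the other components contribute mass at most $k^{-2}$. Hence $P(\cdot\mid S)$ is within $o(1)$ of $P_a$ in total variation, and the profile of $S$ represents $a$. ∎

**Proof of Lemma 7.** Each addition to $T$ removes mass at least $\zeta/2$ from $R_T^+$. So $|T|\le2/\zeta$.

*Each component has an accepted box.* Let a profile represent $a$, and let $A_j$ be its interquartile intervals. Then $P_{aj}(A_j)\ge1/3$. By (2),
$$1-P_{aj}(J_j)\le(2/3)^{\ell/2}\le\zeta^2 ,$$
and so $P_a(R_T)\ge1-2\zeta$.

Let $b\ne a$ and $j=j(a,b)$. By (2), $P_{aj}(7I_{ab})\ge15/16$. Since $1/16+1/20<1/4$, this gives $A_j\subset7I_{ab}$. Hence $3J_j\subset\Delta I_{ab}$, and $P_{bj}(3J_j)\le2^{-\Delta/2}\le\zeta$. The stopping rule in step 1 now gives $\pi_bP_b(R_T^+)\le3\zeta$. Thus $P(R_T^+\setminus R_T)\le3k\zeta$, and the box is accepted.

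*Each accepted box is close to a union of components.* Let $R=R_T$ be accepted, and put $u_c=P_c(R)$. Apply (2) with $\lambda=3$ to the marginal of $P_c$ on the coordinates in $T$. This gives $P_c(R_T^+\setminus R)\ge u_c(1-u_c)$. With $\mathcal A(R)=\{c:u_c>1/2\}$,
$$\Pr\big(1\{X\in R\}\ne1\{Z\in\mathcal A(R)\}\big)=\sum_c\pi_c\min(u_c,1-u_c)\le2P(R_T^+\setminus R)\le10k\zeta=\frac\eta k . \tag{5}$$

*The selection.* Recall that $\eta\le1/10$ and that all weights are at least $1/k$. So (5) has three consequences:

- Each $\mathcal A(R)$ is non-empty.
- Two accepted boxes conflict exactly when their sets $\mathcal A$ intersect.
- If $\mathcal A(R)\subsetneq\mathcal A(R')$, then $R$ has the smaller estimated mass.

By the first part of the proof, every singleton occurs as some $\mathcal A(R)$. The lightest available box therefore always has a singleton $\mathcal A(R)$, and the selection ends with one box per component. Summing (5) over these boxes gives the accuracy.

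Step 1 uses $O(p/\zeta)$ queries per profile, and steps 2 and 3 use $O(k)$. ∎

**Proof of Theorem 3.** We first explain how to answer queries from data. Call $\{x_j\in I\}$, for an interval $I$, or its complement a *gate*. Intersections of at most $D'+1$ gates pick out at most $(2p(n+1)^2)^{D'+1}$ subsets of any $n$ points. By the inequality of Vapnik and Chervonenkis [1971],
$$n=\mathrm{poly}(D'/\tau)\log(2p/\beta) \tag{6}$$
rows estimate the probabilities of all such sets to within $\tau$, with probability $1-\beta/2$. One sample thus answers every coordinate query whose set $S$ is an intersection of at most $D'$ gates, however that set is chosen. The selection has $D'=O(1/\zeta)$.

Now let $s=\lceil200\log(8kp/\beta)\rceil$. By DKW, with probability $1-\beta/4$ the empirical marginals of the first $s$ rows with label $a$ represent $a$, for every $a$. By Chernoff's bound, all these rows lie among the first $2ks$ rows, except with probability $ke^{-s/4}\le\beta/4$.

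Apply Lemma 7 to the empirical profiles of all $s$-element subsets of the first $2ks$ rows. There are at most $(2ek)^s=(kp/\beta)^{O(\log k)}$ of them. The hypothesis $\Delta\ge21\ell$ holds for a suitable $C$. Section 4.2 proves the converse. ∎

**Proof of Lemma 8.** Fix distinct points $\alpha_1,\dots,\alpha_L\in\mathbb F_q$. For non-zero $v_1,\dots,v_L\in\mathbb F_q$, consider the $q^{r-1}$ codewords $(v_if(\alpha_i))_{i\le L}$, where $f$ is a polynomial of degree at most $r-2$. By interpolation, any $r-1$ entries of a uniformly chosen codeword are independent and uniform.

Choose the $v_i$ independently and uniformly among the non-zero residues. Each non-zero $f$ then gives at least $L-r+2$ entries that are independent uniform non-zero residues. Each of these is congruent to an integer in $[-q/4,q/4]$ with probability at most $1/2$. Since $q^{r-1}2^{-(L-r+2)}<1$, some choice of the $v_i$ gives every non-zero codeword an entry outside that range.

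Write codewords as integer vectors $c\in\{0,\dots,q-1\}^L$. By linearity, any two differ by more than $q/4$ in some entry. The cubes $\prod_i[c_i/q,(c_i+1)/q]$ have the required properties. ∎

**Proof of Theorem 4.** *(a)* Each node costs $p$ queries and $pk^{O(1)}$ operations. For large $k$ we have $k^\gamma\ge21\ell$. Lemmas 4, 6 and 7 give correctness and the total cost. Every queried set is an intersection of $k^{O(1)}$ gates, so (6) gives the sample size.

*(b)* Choose a prime $q\in[4k^\gamma,16k^\gamma]$. If $r\ge2$, let $Q$ be the mixture of Lemma 8. Since $(r-1)\gamma<1$, it has at most $k$ components for large $k$. If $r=1$, take $L=1$ and let $Q$ be the equal mixture of the uniform distributions on $[0,1/q]$ and $[1-1/q,1]$. In both cases $120\,qL^2\le k^{2\gamma}\le p$ for large $k$.

Let $P^0$ be uniform on $[0,1]^p$. For an injection $\iota:\{1,\dots,L\}\to\{1,\dots,p\}$, let $P^\iota$ have law $Q$ on the coordinates $\iota(1),\dots,\iota(L)$, with the other coordinates independent and uniform. All these laws belong to $\mathcal L(k,k^\gamma)$. We have $g=1$ for $P^0$ and $g>1$ for each $P^\iota$.

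Let $f_\iota$ be the density of $P^\iota$, and consider the Gram matrix
$$\Gamma_{\iota\iota'}=\int(f_\iota-1)(f_{\iota'}-1)\,dP^0 .$$
Let $O$ be the intersection of the ranges of $\iota$ and $\iota'$. Integrating out the other coordinates shows that $\Gamma_{\iota\iota'}+1$ is the inner product of the two marginal densities on $O$. These densities equal 1 if $|O|<r$, and they are always at most $q^{|O|}$. So $\Gamma_{\iota\iota'}=0$ if $|O|<r$, and $|\Gamma_{\iota\iota'}|\le q^{|O|}$ in general.

For fixed $\iota$ and uniformly random $\iota'$,
$$\Pr(|O|=i)\le\binom Li(L/p)^i\le(L^2/p)^i .$$
The average absolute entry in each row of $\Gamma$ is thus at most $\chi=2(qL^2/p)^r$. The largest eigenvalue of $\Gamma$ is at most its largest absolute row sum. It follows that every event $B$ satisfies
$$\mathbb E_\iota\big[(P^\iota(B)-P^0(B))^2\big]\le\chi . \tag{7}$$

Fix a query $(S,\phi)$. Let $y_i$ be the quantiles of $y\mapsto P^0(S\cap\{\phi\le y\})$ at the positive multiples of $\tau/2$ below $P^0(S)$. Consider the events $S$, $S\cap\{\phi\le y_i\}$ and $S\cap\{\phi<y_i\}$, of which there are at most $5/\tau$. Suppose $P^\iota$ and $P^0$ agree to within $\tau/2$ on all of them. By monotonicity, the exact answer for $P^0$ is then a valid answer for $P^\iota$. By (7) and Markov's inequality, this fails for at most a fraction $20\chi/\tau^3$ of the injections.

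Answer every query with the exact value for $P^0$ whenever that is valid. For an algorithm with $M$ queries and a random $\iota$, the runs under $P^0$ and $P^\iota$ coincide except with probability $20M\chi/\tau^3$. Success with probability $2/3$ in both cases requires this quantity to be at least $1/3$. Therefore
$$M\ge\frac{\tau^3}{120}\Big(\frac p{qL^2}\Big)^r\ge\tau^3\Big(\frac p{k^{2\gamma}}\Big)^r . \qquad ∎$$
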